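# Sharp Lower Bounds for QP-Free Algorithms of Bounded Numerical Range Without a Strict Complementarity Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—The feasible SQP algorithm of Jian and Tang converges quadratically without strict complementarity, using one quadratic program (QP) and two explicit formulas per iteration. We determine the cost of replacing the QP by explicit formulas as well. We consider possibly randomized algorithms that know all the data and work in exact real arithmetic, in rounds of at most \(N\) operations. The operations are polynomials of bounded degree and size (including determinants), reciprocals, logarithms, exponentials and sign tests, and they must not overflow or underflow the range \(e^{\pm N}\). For a class of banded, bound constrained QPs in \(n\le\sqrt N\) variables with condition number at most 2, the optimal number of rounds is shown to be \(\Theta(1+\log(1/\rho)/\log N)\). Here \(\rho\in[2^{-n},1/2]\) is the larger of the required accuracy and the strict complementarity margin. On the problems that give the lower bound, the Jian–Tang algorithm with the exact Hessian converges quadratically from its first iteration. In the same model, we also show that a substitute for their feasible direction formula needs \(\Omega(n/\log N)\) rounds when linear independence is weakened to the Mangasarian–Fromovitz condition.

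**Keywords**—Constrained Optimization, SQP, QP-Free Algorithm, Strict Complementarity, Lower Bound.

## 1. INTRODUCTION

Much of the work on feasible sequential quadratic programming (SQP) has aimed at simpler iterations. Early methods, such as that of Panier and Tits [2], solve several subproblems per iteration. In [1], Jian and Tang keep a single convex QP and compute the feasible direction and the higher-order correction by explicit formulas. Under linear independence, strong second-order sufficiency and suitable conditions on the Hessian matrices, they prove superlinear and quadratic convergence without strict complementarity. They conjecture that their technique also applies to several other methods, one of which solves only systems of equations. This raises the question of whether the remaining QP is needed.

QP-free methods [3,4] use linear systems in its place. Some of them converge superlinearly on each fixed problem without strict complementarity, see [5,6]. However, these results apply once the active set has been identified, and the neighbourhood in which this happens can shrink as the problem approaches degeneracy. Lower bounds are known for particular families of methods: pivoting methods [7,8], interior point methods [9], and primal-dual active set methods [10]. They leave open the possibility of a better formula or working set rule.

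The closest results for general algorithms come from complexity theory. In [11], Mulmuley bounded the parallel time of parametric optimization problems in a model without bit operations. Pellissier and Seiller [12] extended his approach to divisions and square roots, obtaining a superpolylogarithmic bound for exact maximum flow. In [13], Telgarsky showed that shallow networks of semialgebraic gates cannot approximate the iterated tent map. These arguments count algebraic degrees. Since nonlinear operations multiply degrees, the counts allow \(2^{\Omega(K^2)}\) oscillations after \(K\) rounds. So they do not rule out a superlinear rate such as \(2^{-K^2}\). They also do not cover logarithms or arbitrary real powers.

In this paper, we assume a bound on the magnitudes of the numbers used, and count zeros by Jensen's formula. The count per round then does not grow with \(K\), and transcendental operations are allowed. For the model of Section 2, with size parameter \(N\), we obtain three results.

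1. On an explicit family of well-conditioned, bound constrained QPs, an algorithm that stays in range has, with high probability, an error bounded below by a geometric sequence for \(\Omega(n/\log N)\) rounds (Theorem 4.1). The algorithm of [1] converges quadratically on this family with an absolute constant (Proposition 4.2).
2. The bound has the right order. For banded, diagonally dominant problems we determine the optimal number of rounds up to a constant factor, in terms of the accuracy and the complementarity margin, down to the level \(2^{-n}\) (Theorem 5.1).
3. Under the Mangasarian–Fromovitz condition, computing the vector that [1] uses to restore feasibility takes \(\Omega(n/\log N)\) rounds in range (Theorem 6.1).

These results concern uniform rates. They do not contradict the asymptotic theorems of [5,6] or the conjecture in [1].

## 2. THE ALGORITHM MODEL AND ITS PROPERTIES

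Throughout, \(N=2^\nu\) with an integer \(\nu\ge20\). We write \(\|\cdot\|\) for the Euclidean norm, \(\mathbf 1\) for the vector of ones, and \(y^\pm=\max\{\pm y,0\}\). A real polynomial is *admissible* if its degree is at most \(N\) and the moduli of its coefficients sum to at most \(e^N\).

**DEFINITION 2.1.** A *scheme of size \(N\)* receives a finite list of real inputs and works in rounds. The numbers available in a round are the inputs and the results of earlier rounds. A round consists of at most \(N\) operations of the following types:

(a) evaluate an admissible polynomial of available numbers;

(b) compute \(1/y\), \(\log y\) or \(\exp y\) for an available number \(y\);

(c) test whether an available number is negative, zero or positive.

The operations, including the coefficients in (a), may depend in any way on the outcomes of earlier tests. The output after \(K\) rounds is a list of inputs or results, selected in the same way. All choices may also depend measurably on a random seed that is independent of the input. The scheme is *rational* if it uses neither \(\log\) nor \(\exp\).

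**DEFINITION 2.2.** The first \(K\) rounds of a run are *in range* if all their operations are defined and

(i) every result has modulus at most \(e^N\);

(ii) every argument of a reciprocal or logarithm, and every nonzero argument of a test, has modulus at least \(e^{-N}\);

(iii) every argument of an exponential has modulus at most \(N\).

This corresponds to an exact mantissa and an exponent of about \(\nu\) bits.

**REMARK.** By Cramer's rule, a linear system of order at most \(\sqrt N\) takes three rounds. Norms, real powers, maxima, ratio tests and the Fischer–Burmeister function take a bounded number of rounds. So does a line search on a quadratic function with polynomially many trial steps, since these can be tried simultaneously. Hence, on a QP, an iteration made of a bounded number of such steps takes a bounded number of rounds, with \(N\) polynomial in the dimension. The matrices of the linear systems may depend on the whole history. Rounding to an integer and other bit operations are excluded.

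We apply schemes to the problem
\[
\min\ \tfrac12x^TQx+q^Tx,\qquad\text{s.t. }x\ge0,\tag{2.1}
\]
with the entries of \(Q\) and \(q\) as inputs. Let \(\mathcal Q_n\) be the class of such problems in \(\mathbb R^n\) for which
\[
Q=Q^T=I+E,\qquad E_{ij}=0\ \ (|i-j|>3),\qquad \|E\|_\infty\le\tfrac13,\qquad\|q\|_\infty\le1.
\]
The eigenvalues of \(Q\) lie in \([2/3,4/3]\). Thus linear independence and strong second-order sufficiency hold with absolute constants.

Let \(x^*\) be the solution and \(\lambda^*=Qx^*+q\) its multiplier. The *margin* of the problem is \(\min_i(x_i^*+\lambda_i^*)\), which is positive exactly when strict complementarity holds. The KKT conditions give
\[
x^*-\lambda^*=-Ex^*-q,\qquad x^*=(-Ex^*-q)^+,\qquad\|x^*\|_\infty\le\tfrac32.\tag{2.2}
\]

## 3. A LOWER BOUND FOR THE TENT MAP

Let \(T(y)=\min\{2y,2-2y\}\), and let \(T^j\) be its \(j\)th iterate. It maps each dyadic subinterval of \([0,1]\) of length \(2^{-j}\) affinely onto \([0,1]\). Its use as a hard function follows [13].

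Let \(D(w,R)\) denote an open complex disc. We use two classical facts, for \(0<r<R\). See [14] for a systematic study of zero counting by growth bounds.

* *Jensen's inequality.* If \(h\) is holomorphic in \(D(w,R)\) and \(h(w)\ne0\), then \(h\) has at most \(\log(\sup|h|/|h(w)|)/\log(R/r)\) zeros in \(D(w,r)\).
* *The Borel–Carathéodory inequality.* If \(\varphi\) is holomorphic and \(\operatorname{Re}(\varphi-\varphi(w))\le A\) in \(D(w,R)\), then \(|\varphi-\varphi(w)|\le2Ar/(R-r)\) in \(D(w,r)\).

For a closed interval \(J\) with centre \(c\) and length \(\ell\), put \(D_J=D(c,4\ell)\).

**LEMMA 3.1.** *Let \(M\ge1\), and let \(h\) be holomorphic in \(D_J\) with \(|h|\le e^M\). Divide \(J\) into \(m\ge152M\) equal intervals. With at most \(800M^2\) exceptions, each of these intervals \(J'\) has one of the following properties:*

(A) \(|h|<e^{-M}\) *in \(D_{J'}\);*

(B) \(h=e^\varphi\) *in \(D_{J'}\), where \(\varphi\) is holomorphic and \(|\varphi(z)-\varphi(z')|\le1\) for all \(z,z'\in D_{J'}\).*

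**PROOF.** Put \(\ell'=\ell/m\). Let \(B_{J'}\) be the disc of radius \(76M\ell'\) about the centre of \(J'\). Then \(D_{J'}\subset B_{J'}\subset D(c,\ell)\). If \(|h|<e^{-M}\) in \(D(c,\ell)\), then (A) always holds.

Otherwise, choose \(w_0\in D(c,\ell)\) with \(|h(w_0)|\ge e^{-M}\). We have \(D(c,\ell)\subset D(w_0,2\ell)\) and \(D(w_0,3\ell)\subset D_J\). So \(h\) has at most \(2M/\log(3/2)<5M\) zeros in \(D(c,\ell)\). Each zero belongs to at most \(153M\) of the discs \(B_{J'}\). Hence all but \(765M^2\) of these discs are free of zeros.

Suppose that \(B_{J'}\) is free of zeros and that (A) fails. Write \(h=e^\varphi\) in \(B_{J'}\), and choose \(w\in D_{J'}\) with \(|h(w)|\ge e^{-M}\). Then \(\operatorname{Re}(\varphi-\varphi(w))\le2M\) in \(D(w,72M\ell')\subset B_{J'}\). Since \(D_{J'}\subset D(w,8\ell')\), we get
\[
|\varphi(z)-\varphi(w)|\le\frac{32M}{72M-8}\le\frac12,\qquad z\in D_{J'}.
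\]
This gives (B). ∎

**THEOREM 3.1.** *Let \(t\) be uniform on \([0,1]\). Suppose that the inputs of a scheme of size \(N\) are polynomials in \(t\) of degree at most 2, with coefficients in \([-4,4]\). Let \(H\) be an admissible polynomial of the output after \(K\) rounds. Let \(j\le N\) and \(\eta>0\).*

(i) *If \(8\nu(K+1)\le j\), then*
\[
\Pr\{\text{the first }K\text{ rounds are in range and }|H-T^j(t)|\le\eta\}\le2\eta+2/N.
\]

(ii) *If the scheme is rational and \(\nu(K+2)^2\le j\), the same bound holds with "defined" in place of "in range".*

Part (i) is the new estimate. Part (ii) is the degree count of [11,13], adapted to our model.

**PROOF.** By conditioning on the seed, we may assume that the scheme is deterministic. Put \(\bar H=\min\{1,H^+\}\), so that \(|\bar H-T^j|\le|H-T^j|\). Call an interval *flat* if \(H\) is defined on it and the values of \(\bar H\) there lie in an interval of length \(1/N\). On a flat dyadic interval of length \(2^{-j}\), the inequality \(|H-T^j|\le\eta\) holds on a fraction at most \(2\eta+1/N\) of the interval. It therefore suffices to cover the relevant values of \(t\) by such intervals, apart from a set of measure \(1/N\).

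(i) Put \(M=4N^2\) and \(m=N^8\). The *cells of level \(k\)* are the intervals \([im^{-k},(i+1)m^{-k}]\subset[0,1]\), so each cell has \(m\) children. Let \(\mathcal R\) be the set of \(t\) for which the first \(K\) rounds are in range. Cells that meet \(\mathcal R\) in a null set can be ignored.

A cell \(J\) of level \(k\le K\) is called *regular* if

* the first \(k\) rounds are defined and have the same test outcomes for all \(t\in J\);
* each number available after these rounds extends from \(J\) to a holomorphic function on \(D_J\) of modulus at most \(e^{3N}\).

The cell \([0,1]\) is regular. The argument has three steps.

*(A) Passing to the next round.* Let \(J\) be regular of level \(k<K\). Round \(k+1\) uses the same operations for all \(t\in J\). Attach a function \(h\) to each operation: its result for type (a), and its argument for types (b) and (c). Each \(h\) is holomorphic in \(D_J\), with
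\[
|h|\le e^{N+3N^2}\le e^M.
\]
By Lemma 3.1, at most \(800M^2N=12800N^5\) children of \(J\) are exceptional for one of these functions.

Let \(J'\) be any other child that meets \(\mathcal R\) in positive measure. We show that \(J'\) is regular. Choose \(t_0\in\mathcal R\cap J'\) outside the finitely many zeros in \(J'\) of those attached functions that are not identically zero. Both alternatives of Lemma 3.1 give
\[
|h|\le\max\{1,e|h(t_0)|\}\quad\text{in }D_{J'}.\tag{3.1}
\]

For a polynomial, (3.1) bounds the result by \(e^{N+1}\). For an exponential, it bounds the argument by \(eN\), and hence the result by \(e^{3N}\). A test with \(h\equiv0\) has a constant outcome.

For a reciprocal, a logarithm or any other test, we have \(e^{-N}\le|h(t_0)|\le e^{3N}\). So the second alternative of the lemma holds, and
\[
h=h(t_0)e^\psi,\qquad\psi(t_0)=0,\qquad|\psi|\le1\quad\text{in }D_{J'},
\]
with \(\psi\) holomorphic. On \(J'\), the function \(h\) is real and has no zero. Thus it has constant sign there, and \(\psi\) is real there. The operation is therefore defined throughout \(J'\), and a test has a constant outcome. A reciprocal is bounded in \(D_{J'}\) by \(e^{N+1}\). A logarithm extends as \(\log h(t_0)+\psi\), which is bounded by \(3N+1\). Hence \(J'\) is regular.

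*(B) The output.* Let \(J\) be regular of level \(K\). The functions \(H-i/N\), \(1\le i<N\), are holomorphic and bounded by \(e^M\) in \(D_J\). Again at most \(12800N^5\) children are exceptional. On any other child, either one of these functions has modulus below \(e^{-M}\) throughout, or none of them vanishes. In both cases the child is flat. Its length is \(2^{-8\nu(K+1)}\), so it is a union of dyadic intervals of length \(2^{-j}\).

*(C) The exceptional set.* At each of the \(K+1\le N\) levels, the exceptional children have total length at most \(12800N^5/m\). Their total length over all levels is at most \(12800/N^2\le1/N\). This proves (i).

(ii) Put \(\Delta_k=2(2N)^k\). We claim that, up to finitely many points, the set on which the first \(k\) rounds are defined splits into at most \(N^{k^2+k}\) open intervals with the following property. On each of them the test outcomes are constant, and the available numbers are rational functions with a common denominator, all numerators and the denominator having degree at most \(\Delta_k\).

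This holds for \(k=0\). For the next round, discard any interval on which the argument of a reciprocal vanishes identically. Cut the others at the isolated zeros of the arguments of tests and reciprocals. Each interval gives at most \(N\Delta_k+1\le N^{2k+2}\) pieces. As the new denominator, take the \(N\)th power of the old one times the numerators of the arguments of the reciprocals. All degrees are then at most \(2N\Delta_k\), which proves the claim.

Finally, cut at the isolated zeros of \(H-i/N\), \(1\le i<N\). The resulting intervals are flat, and the number of their endpoints is at most
\[
2N^{K^2+K}(N^2\Delta_K+1)\le N^{K^2+3K+3}\le2^j/N.
\]
The open dyadic intervals of length \(2^{-j}\) that contain an endpoint thus have total length at most \(1/N\). Every other one lies in a flat interval or is disjoint from all of them. ∎

## 4. LOWER BOUNDS ON THE RATE OF CONVERGENCE

We now encode the tent map in a problem of \(\mathcal Q_n\). Exponentially long sequences of active sets go back to examples such as [7,8]. Here we also need a symmetric, well-conditioned matrix and an exact formula for the solution.

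Let \(n=2L+2\), \(\theta=1/32\), \(\sigma\in(0,1]\) and \(t\in[0,1]\). For \(x=(u_0,v_0,\ldots,u_L,v_L)\), define the affine functions
\[
w_0=\sigma\theta(2t-1),\qquad w_j=\sigma\theta^{j+1}-2\theta(u_{j-1}+v_{j-1}),\quad1\le j\le L.
\]
Problem \(P(t,\sigma)\) is
\[
\min\ F(x)=\sum_{j=0}^L\Big[\tfrac12(u_j-v_j-w_j)^2+u_jv_j\Big],\qquad\text{s.t. }x\ge0.\tag{4.1}
\]

**PROPOSITION 4.1.** *Up to an additive constant, \(P(t,\sigma)\) belongs to \(\mathcal Q_n\). Its matrix \(Q\) does not depend on \(t\), and \(q\) is affine in \(t\). With \(s_j=2T^j(t)-1\), its solution is*
\[
u_j^*=\sigma\theta^{j+1}s_j^+,\qquad v_j^*=\sigma\theta^{j+1}s_j^-.\tag{4.2}
\]
*Its margin is \(\min_j\sigma\theta^{j+1}|s_j|\). Moreover, \(F(x^*)=0\) and \(\|x^*\|=\|\lambda^*\|\le\sigma/16\).*

**PROOF.** The \(j\)th summand equals
\[
\tfrac12u_j^2+\tfrac12v_j^2-w_j(u_j-v_j)+\tfrac12w_j^2.
\]
So a row of \(E=Q-I\) has at most four entries \(\pm2\theta\), in the neighbouring pairs, and at most two entries \(4\theta^2\), in its own pair. This gives the band structure and \(\|E\|_\infty\le8\theta+8\theta^2<1/3\).

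On the feasible set \(F\ge0\), with equality exactly when \(u_j=w_j^+\) and \(v_j=w_j^-\) for all \(j\). Since \(s_j=1-2|s_{j-1}|\), induction gives (4.2). All the squares in (4.1) vanish at this point, so the multipliers of \(u_j\ge0\) and \(v_j\ge0\) are \(v_j^*\) and \(u_j^*\), respectively. The statements on the margin and the norms follow. Finally, \(q=\lambda^*-Qx^*\) gives \(\|q\|_\infty\le7\theta/3\). ∎

In particular, the data satisfy the hypothesis of Theorem 3.1. For a point \(x\), put
\[
H_j(x)=\frac12+\frac{u_j-v_j}{2\sigma\theta^{j+1}}.
\]
By (4.2),
\[
|H_j(x)-T^j(t)|\le\frac{\|x-x^*\|_\infty}{\sigma\theta^{j+1}}.\tag{4.3}
\]

**THEOREM 4.1.** *Let \(N\ge4n\) and \(e^{-N/2}\le\sigma\le1\). Apply a scheme of size \(N\) to \(P(t,\sigma)\), with \(t\) uniform on \([0,1]\). Let \(x^{(K)}\) be its output after \(K\) rounds. Each of the following statements holds with probability at least \(0.99\).*

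(i) *For every \(K\) such that \(8\nu(K+1)\le L\) and the first \(K\) rounds are in range,*
\[
\|x^{(K)}-x^*\|_\infty>\sigma N^{-40K-42}.
\]

(ii) *If the scheme is rational, then for every \(K\) such that \(\nu(K+2)^2\le L\) and the first \(K\) rounds are defined,*
\[
\|x^{(K)}-x^*\|_\infty>\sigma N^{-5(K+2)^2-2}.
\]

**PROOF.** For \(j\le L\), the moduli of the coefficients of \(H_j\) sum to at most \(\frac12+e^{N/2}2^{5n/2}\le e^N\). So \(H_j\) is admissible.

For (i), fix \(K\) and take \(j=8\nu(K+1)\). Then \(\sigma\theta^{j+1}/N\ge\sigma N^{-40K-42}\). By (4.3) and Theorem 3.1(i) with \(\eta=1/N\), the assertion fails for this \(K\) with probability at most \(4/N\). There are at most \(L/(8\nu)\le N/(64\nu)\) values of \(K\). The total probability of failure is at most \(1/(16\nu)<0.01\).

For (ii), take \(j=\nu(K+2)^2\) and use Theorem 3.1(ii) in the same way. There are at most \(\sqrt N\) values of \(K\), and \(4/\sqrt N<0.01\). ∎

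The next corollary excludes a local estimate of any order above one whose constant and inverse radius are polynomial in \(n\).

**COROLLARY 4.1.** *Fix \(\tau>1\), an integer \(c\ge2\), and \(a\ge2c/(\tau-1)\). There is \(k_0=k_0(\tau,c)\) such that the following holds for all large even \(n\). Suppose that a method starts at \(x^0=0\), and that each iteration takes \(c\) rounds of a scheme of size \(N\in[4n,n^c]\). On \(P(t,n^{-a})\), with probability at least \(0.99\), the method leaves the range or violates*
\[
\|x^{k+1}-x^*\|\le n^c\|x^k-x^*\|^\tau\tag{4.4}
\]
*within its first \(k_0\) iterations. For a rational scheme whose operations are defined, the alternative of leaving the range can be omitted.*

**PROOF.** Put \(\sigma=n^{-a}\) and \(\bar\tau=(\tau+1)/2\). For \(r\le\sigma\), we have \(n^cr^\tau\le r^{\bar\tau}\). So (4.4) gives \(\|x^k-x^*\|\le\sigma^{\bar\tau^k}\). Choose \(k_0\) such that
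\[
\frac{2(\bar\tau^{k_0}-1)}{\tau-1}\ge\max\{40ck_0+42,\ 5(ck_0+2)^2+2\}.
\]
Then \(\sigma^{\bar\tau^{k_0}}\) is no larger than either bound in Theorem 4.1 with \(K=ck_0\). The hypotheses of that theorem hold for large \(n\). ∎

For comparison, we recall an iteration of Algorithm A of [1] for affine constraints \(f_i(x)\le0\). The constraints with \(f_i(x)\ge-\varepsilon\) form the working set, provided that their gradient matrix \(G\) satisfies \(\det(G^TG)\ge\varepsilon\). The QP on this set, with Hessian \(Q\), gives a direction \(d_0\). The two explicit formulas are
\[
d=d_0-\delta\,G(G^TG)^{-1}\mathbf1,\qquad d_1=-\|d_0\|^\kappa G(G^TG)^{-1}\mathbf1,\tag{4.5}
\]
where \(0\le\delta\le\|d_0\|\,d_0^TQd_0\). The point \(x+d+d_1\) is accepted if it is feasible and
\[
F(x+d+d_1)\le F(x)+\alpha\nabla F(x)^Td.
\]

**PROPOSITION 4.2.** *Write the constraints of \(P(t,\sigma)\) as \(-\sqrt n\,x_i\le0\). Run Algorithm A from \(x^0=0\), with the exact Hessian, initial tolerance \(\varepsilon=\sqrt n\), and the values \(\kappa=2.5\), \(\alpha=0.1\) used in [1]. For all \(n\), \(t\) and \(\sigma\), every iteration satisfies*
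\[
\|x^{k+1}-x^*\|\le\tfrac13\|x^k-x^*\|^2.
\]

**PROOF.** Let \(x\) be feasible, with \(r=\|x-x^*\|\le1/16\). This holds at \(x^0\). All entries of \(x\) lie in \([0,1]\), and \(G=-\sqrt n\,I\) has \(\det(G^TG)=n^n\). So all constraints are selected, the tolerance is unchanged, and \(d_0=x^*-x\).

With \(\hat e=\mathbf1/\sqrt n\), the trial point is \(x^*+\beta\hat e\), where
\[
0\le\beta=\delta+r^{5/2}\le\tfrac43r^3+r^{5/2}\le r^2/3.
\]
It is feasible, and its objective value is at most \(\beta/16+2\beta^2/3\le r^2/24\). The gradient \(g=\lambda^*-Qd_0\) at \(x\) has norm at most 1, and
\[
F(x)+\alpha g^Td=0.9\,\lambda^{*T}x+0.4\,d_0^TQd_0+0.1\,\delta g^T\hat e\ge\tfrac4{15}r^2-\tfrac1{30}r^2\ge\tfrac1{24}r^2.
\]
Hence the trial point is accepted, and the result follows by induction. ∎

## 5. THE OPTIMAL NUMBER OF ROUNDS

Let \(\epsilon,\gamma\ge0\). Denote by \(K^*\) the least \(K\) for which some scheme of size \(N\) has the following property. On every problem of \(\mathcal Q_n\) with margin at least \(\gamma\), with probability at least \(2/3\), it stays in range for \(K\) rounds and outputs a point \(x\) with \(\|x-x^*\|_\infty\le\epsilon\).

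**THEOREM 5.1.** *Let \(N\ge n^2\) and \(\rho=\max\{\epsilon,\gamma\}\in[2^{-n},1/2]\). Then, with absolute implied constants,*
\[
1+K^*=\Theta\Big(1+\frac{\log(1/\rho)}{\log N}\Big).
\]

For \(N\) polynomial in \(n\), a margin of \(1/\mathrm{poly}(n)\) thus allows the QP to be solved exactly in a bounded number of rounds. Without a margin, accuracy \(2^{-n}\) takes \(\Theta(n/\log n)\) rounds.

The upper bound uses an overlapping Schwarz iteration. It is known that such iterations can contract at a rate exponential in the overlap, see [15]. We add a small perturbation to keep the tests in range.

**ALGORITHM B.**

**STEP 0.** Set \(p=\lfloor\nu/20\rfloor\), \(\omega=\rho/4\) and \(x=0\). Let \(W_i=\{j\in\{1,\ldots,n\}:|j-i|<3p\}\).

**STEP 1.** Draw a new vector \(\xi\) uniformly from \([-\omega,\omega]^n\). For each \(i\), let \(z^i\) minimize \(\frac12z^TQz+(q+\xi)^Tz\) subject to \(z_j\ge0\) for \(j\in W_i\) and \(z_j=x_j\) for \(j\notin W_i\). Replace all \(x_i\) simultaneously by \(z_i^i\).

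**STEP 2.** Repeat Step 1 until it has been performed \(k=\lceil p^{-1}\log_3(3/\rho)\rceil\) times. If \(\epsilon\ge\gamma\), output \(x\) and stop.

**STEP 3.** Set \(S=\{i:(-Ex-q)_i>0\}\). Output the vector that equals \(-Q_{SS}^{-1}q_S\) on \(S\) and zero elsewhere.

**PROOF OF THEOREM 5.1.** Put \(b=\log_2(1/\rho)\le n\).

*(A) Lower bound.* Let \(L=\lfloor b/5\rfloor-2\). We may assume \(L\ge1\), since otherwise the bound is trivial. Then \(\rho\le\theta^{L+2}\) and \(2L+2\le n\). Take \(P(t,1)\) in dimension \(2L+2\), with \(t\) uniform. Extend it to dimension \(n\) by uncoupled variables with \(Q_{ii}=q_i=1\).

Each \(s_j\) is uniform on \([-1,1]\). So the margin is below \(\gamma\) with probability at most
\[
\sum_{j=0}^L\theta^{L+1-j}\le\frac1{31}.
\]
By (4.3), a scheme with the required property stays in range and achieves \(|H_L-T^L(t)|\le1/32\) with probability at least \(20/31\). This exceeds \(1/16+2/N\), and \(H_L\) is admissible. Theorem 3.1(i) therefore gives \(8\nu(K+1)>L\), which proves the lower bound.

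*(B) Accuracy of Algorithm B.* Fix \(i\) in Step 1, and put \(z=z^i\). For \(j\in W_i\), the KKT conditions give \(z_j=(-Ez-q-\xi)_j^+\). Define
\[
Y_j=(|z_j-x_j^*|-\tfrac32\omega)^+,\qquad A=(\|x-x^*\|_\infty-\tfrac32\omega)^+.
\]
Comparing with (2.2), we obtain
\[
Y_j\le\tfrac13\max_{|j'-j|\le3}Y_{j'}\quad(j\in W_i),\qquad Y_j\le A\quad(j\notin W_i).
\]
Hence \(\max_jY_j\le A\). Applying the first inequality \(p\) times gives \(Y_i\le3^{-p}A\). So each execution of Step 1 multiplies \(A\) by at most \(3^{-p}\), and after \(k\) executions
\[
\|x-x^*\|_\infty\le\tfrac38\rho+\tfrac32\,3^{-pk}\le\rho.
\]

This suffices if \(\epsilon\ge\gamma\). Otherwise \(\rho=\gamma\), and \(-Ex-q\) differs from \(x^*-\lambda^*\) by at most \(\gamma/3\) in each entry. The entries of \(x^*-\lambda^*\) have modulus at least \(\gamma\). So Step 3 finds the support of \(x^*\) and returns \(x^*\) exactly.

*(C) Number of rounds.* Step 1 needs no QP solver. For all \(i\) and all \(S\subset W_i\) simultaneously, set \(z_j=0\) on \(W_i\setminus S\) and \(z_j=x_j\) outside \(W_i\), and solve \((Qz+q+\xi)_S=0\) for \(z_S\) by Cramer's rule. Then test the numbers
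\[
z_j\quad(j\in S),\qquad(Qz+q+\xi)_j\quad(j\in W_i\setminus S).\tag{5.1}
\]
They are all nonnegative for some \(S\), and any such \(S\) gives \(z^i\).

This takes a bounded number of rounds, each with at most \(6p\,2^{6p}n\le2^{10p}n\le N\) operations. The determinants are admissible because \(n!\le e^N\). Step 3 also takes a bounded number of rounds. The total is \(O(1+b/\nu)\).

*(D) Range.* The only divisors are principal minors of \(Q\), which lie in \([(2/3)^n,(4/3)^n]\). We have \(\|Q_{SS}^{-1}\|_\infty\le3/2\), and the iterates satisfy \(\|x\|_\infty\le3\) by (B). So all results have modulus at most \(100(4/3)^n\le e^N\). The numbers tested in Step 3 have modulus at least \(2\gamma/3\ge e^{-N}\).

Each number in (5.1) is affine in \(\xi_j\) when all other random choices made so far are fixed. Its slope is \(-(Q_{SS}^{-1})_{jj}\) or 1, and so has modulus at least \(3/4\). It therefore lies in \((-e^{-N},e^{-N})\) with probability at most \(4e^{-N}/(3\omega)\le6\cdot2^ne^{-N}\). There are at most \(Nk\le N(n+2)\) such tests. Since \(n\le\sqrt N\) and \(N\ge2^{20}\), the probability of leaving the range is less than \(1/3\). ∎

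## 6. FEASIBLE DIRECTIONS WITHOUT LINEAR INDEPENDENCE

The formulas (4.5) rely on the vector \(-G(G^TG)^{-1}\mathbf1\), which solves
\[
G^Td\le-\mathbf1\tag{6.1}
\]
in a bounded number of rounds. If \(G\) consists of the active gradients, then (6.1) is solvable exactly when the Mangasarian–Fromovitz condition holds. We show that this weaker condition admits no comparable formula in our model.

In the variables \(d=(z,y_1,\ldots,y_L)\), with the abbreviation \(y_0=tz\), consider the constraints
\[
\begin{gathered}
-z\le0,\qquad y_j-2y_{j-1}\le0,\qquad y_j+2y_{j-1}-2z\le0\quad(1\le j\le L),\\
(t-t^2-4^{-L})z-\sum_{j=1}^L4^{-j}y_j\le0.
\end{gathered}\tag{6.2}
\]
They are all active at the origin. Let \(G(t)\) be their gradient matrix. The construction uses Yarotsky's expansion of \(t-t^2\) [16], whose polyhedral use appears in [17].

**THEOREM 6.1.** *For every \(t\in[0,1]\), the constraints (6.2) satisfy the Mangasarian–Fromovitz condition at the origin. Let \(t\) be uniform, \(L\le N\) and \(8\nu(K+2)\le L-5\). Then a scheme of size \(N\) with input \(G(t)\) stays in range for \(K\) rounds and outputs a solution of (6.1) with probability at most \(1/8\).*

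**PROOF.** The function \(\chi(y)=y-y^2\) satisfies \(4\chi(y)=T(y)+\chi(T(y))\). Hence
\[
\sum_{j=1}^L4^{-j}T^j(t)=\chi(t)-4^{-L}\chi(T^L(t))\in[\chi(t)-4^{-L-1},\chi(t)].\tag{6.3}
\]
Take \(z=1\) and, recursively, \(y_j=T(y_{j-1})-\zeta\). By (6.3) and continuity, all inequalities in (6.2) are strict for small \(\zeta>0\). This proves the first assertion.

Now take any solution of (6.2) with \(z=1\), and put
\[
c_j=T(y_{j-1})-y_j\ge0,\qquad a_j=y_j-T^j(t).
\]
Since \(T\) is 2-Lipschitz on \(\mathbb R\), we have \(|a_j+c_j|\le2|a_{j-1}|\). As \(a_0=0\), it follows that
\[
|a_j|\le\sum_{i\le j}2^{j-i}c_i,\qquad a_j\le-c_j+\sum_{i<j}2^{j-i}c_i.
\]
The last constraint of (6.2), together with (6.3), now gives
\[
-4^{-L}\le\sum_{j=1}^L4^{-j}a_j\le\sum_{i=1}^L4^{-i}c_i\Big(-1+\sum_{r=1}^{L-i}2^{-r}\Big)=-2^{-L}\sum_{i=1}^L2^{-i}c_i.
\]
Thus \(\sum_i2^{-i}c_i\le2^{-L}\), and \(|a_j|\le2^{j-L}\).

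Every solution of (6.1) has \(z\ge1\), and by homogeneity it satisfies
\[
|y_{L-5}/z-T^{L-5}(t)|\le1/32.
\]
Append one round that computes \(1/z\). A successful run remains in range. Theorem 3.1(i), with \(K+1\) rounds and \(H=y_{L-5}\cdot(1/z)\), bounds the probability of success by \(1/16+2/N<1/8\). ∎

## 7. CONCLUDING REMARKS

We have identified two limits to the use of explicit formulas in the algorithm of [1], for schemes of polynomial size that stay in range. On \(\mathcal Q_n\), a bounded number of rounds can reproduce the QP solution when the complementarity margin is at least inverse polynomial, and the cost grows as in Theorem 5.1 when the margin is smaller. The formula for a feasible direction needs nearly linearly many rounds once linear independence is replaced by the Mangasarian–Fromovitz condition.

The bounds count rounds, not total work, and the constants have not been optimized. Without the range condition, we have proved only the weaker estimate of Theorem 4.1(ii), for rational schemes. The exclusion of rounding is essential for our examples, since \(T^j(t)=2\operatorname{dist}(2^{j-1}t,\mathbb Z)\) for \(j\ge1\). We do not know whether the upper bound of Theorem 5.1 extends to dense well-conditioned matrices.
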